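\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Latent Factor Analysis of Gaussian Distributions under a Vector-Valued Star Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study constrained minimum trace factor analysis (CMTFA) when the covariance matrix comes from a star whose latent node is a $k$-dimensional vector and whose $n$ leaves are scalars or vectors. For $k=1$ and scalar leaves, the solution is known to have rank $n-1$ if one loading dominates the others, and rank $1$ otherwise. We extend both parts of this theorem to every $k$. The star is recovered if and only if its loadings satisfy no dominance inequality between matrix absolute values. If every leaf loads on the whole latent vector, the rank of the solution is $k+m(n-2)$ for an integer $0\le m\le k$, and we characterize the solution for each $m$. With three leaves, the scalar dominance test applied along every latent direction is already exact, which gives a sharp recovery threshold for random loadings. With four or more leaves, recovery can fail although it holds on every proper latent subspace.
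\end{abstract}

\section{INTRODUCTION}
Factor analysis explains the dependence among observed variables by a few hidden ones. In matrix terms, a covariance matrix $\Sigma_x$ is split into a noise part $D$ and a positive semidefinite part $\Sigma_x-D$, whose rank is the number of latent factors. The matrix $D$ is diagonal in the classical model. It is block diagonal when the observations come in groups with correlated noise inside each group \cite{browne}.

Such splittings have been studied through polynomial invariants \cite{dss}, through local optimization of the likelihood \cite{rubin}, and through convex programming. The last line of work goes back to minimum trace factor analysis (MTFA) \cite{ledermann}, which replaces the rank of $\Sigma_x-D$ by its trace. Constrained minimum trace factor analysis (CMTFA) also requires $D\succeq0$ \cite{bentler}. Uniqueness and optimality conditions for these programs are found in \cite{tenberge,della}.

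The simplest latent graphical model is the star, in which $n$ observed leaves are independent given one hidden node. Suppose that all nodes are scalars, with nonzero loadings $\alpha_1,\dots,\alpha_n$. Hasan, Wei and Moharrer \cite{hwm18,hwm20} showed that CMTFA returns the star unless $|\alpha_i|>\sum_{j\ne i}|\alpha_j|$ for some $i$. In that dominant case they found the solution, which has rank $n-1$. This paper treats the star whose nodes are vectors. It includes every $k$-factor model, by taking scalar leaves, and every multi-group factor model.

Besides \cite{hwm18,hwm20}, the closest work is that of Saunderson, Chandrasekaran, Parrilo and Willsky \cite{scpw}, who treat both diagonal and block diagonal noise. They show that recovery by MTFA is equivalent to the feasibility of a semidefinite program in the observed dimension, and that coherence below $1/2$ is sufficient. It is necessary that no vector of the loading space be dominant \cite{grone}, and for $k=1$ this is sufficient \cite{ledermann,delorme,scpw}. For scalar leaves, \cite{scpw} lists explicit characterizations only for $k=1$, $n-2$ and $n-1$. These results do not describe the solution when recovery fails. Our contributions are as follows.
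\begin{itemize}
\item We give a rank formula for every star. When all leaves have loadings of rank $k$, each latent dimension costs either $1$ or $n-1$ factors, even if the model does not split into scalar stars. We also characterize the solution in this case.
\item We give a dominance condition that is necessary and sufficient for the failure of recovery, for all $k$ and all leaf sizes.
\item We show that the necessary condition of \cite{grone,scpw} is sufficient for three leaves, whatever $k$ is, and that this fails from four leaves on. For three random leaves we obtain the exact recovery threshold.
\end{itemize}

Several ingredients come from elsewhere. For scalar leaves, Schur complement computations of ranks related to Lemma~\ref{inertia} appear in \cite{drton}. The dual of MTFA asks for a coupling of Gaussian vectors whose sum has least variance, a problem studied by Knott and Smith \cite{knott}. Equations (a) and (b) of Theorem~\ref{solution} are a signed form of the Gaussian barycenter equation \cite{agueh}. The result for three leaves rests on a theorem of Calder\'on \cite{calderon}.

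Section II sets up the problem and summarizes the answer. Sections III and IV treat the dominant and the non-dominant case. The conclusion is followed by two appendices, on the attainment of the ranks and on random loadings.

\section{Problem Formulation and General Outline to the Solution}
Let $A$ be a real $N\times k$ matrix with row blocks $A_i\in\R^{d_i\times k}$, $1\le i\le n$, where $n\ge2$. Every matrix with $N$ rows is cut into blocks in the same way. Block diagonal matrices are always symmetric, and their diagonal blocks carry one index. We write $C'$ for the transpose, $C^\dagger$ for the pseudoinverse, $\ran C$ for the column space, and $|C|=(C'C)^{1/2}$. The leaves are \emph{scalar} if all $d_i=1$, and \emph{full} if all $A_i$ have rank $k$.

\begin{defn}
$A$ is \emph{dominant of order} $q\ge1$ if there are $W\in\R^{k\times q}$ and orthogonal projections $\Pi_i$ on $\R^{d_i}$, with $\sum_i\rank\Pi_i=q$, such that
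\begin{equation}\label{dom}
\sum_{i=1}^n|\Pi_iA_iW|\succ\sum_{i=1}^n|(I-\Pi_i)A_iW|.
\end{equation}
It is \emph{non-dominant} if this holds for no $q$.
\end{defn}

The strict inequality forces $\rank W=q$, so $q\le k$. Dominance of order $1$ means that
\begin{equation}\label{one}
\|A_ix\|>\sum_{j\ne i}\|A_jx\|\quad\text{for some $i$ and some $x\in\R^k$}.
\end{equation}
For scalar leaves, put $b_i=(A_iW)'\in\R^q$. Then \eqref{dom} says that some set $S$ of $q$ leaves satisfies
\begin{equation}\label{scalar}
\sum_{i\in S}\frac{b_ib_i'}{\|b_i\|}\succ\sum_{j\notin S}\frac{b_jb_j'}{\|b_j\|},
\end{equation}
where terms with $b_i=0$ are omitted. For $k=1$ this is the dominance of \cite{hwm18}.

The star model is
\begin{equation*}
\mathbf X_i=A_i\mathbf Y+\mathbf Z_i,\qquad 1\le i\le n,
\end{equation*}
where
\begin{itemize}
\item $\mathbf Y\sim\mathcal N(0,I_k)$ is the latent vector;
\item $\mathbf Z_i\sim\mathcal N(0,\Psi_i)$ with $\Psi_i\succ0$;
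\item $\mathbf Y,\mathbf Z_1,\dots,\mathbf Z_n$ are independent.
\end{itemize}
Thus $\Sigma_x=AA'+\Psi$ with $\Psi=\diag(\Psi_1,\dots,\Psi_n)$. A block diagonal $D$ is \emph{feasible} if $0\preceq D\preceq\Sigma_x$. Throughout we put
\begin{equation*}
\Delta=\Psi-D,\qquad \Sigma_t=\Sigma_x-D=AA'+\Delta.
\end{equation*}
CMTFA minimizes $\tr\Sigma_t$ over the feasible $D$.

The feasible set is compact and $\Psi/2$ is strictly feasible. By semidefinite duality, a feasible $D$ is optimal if and only if there is a matrix $T$ with $N$ rows such that
\begin{equation}\label{kkt}
\Sigma_tT=0,\quad B_i:=T_iT_i'\succeq I,\quad (B_i-I)D_i=0.
\end{equation}
For scalar leaves this is the condition of \cite{della}. The multiplier $TT'$ of one solution serves for all solutions. Two solutions therefore satisfy $(D_i-\tilde D_i)T_i=0$, and they coincide because $T_i$ has full row rank.

MTFA omits the constraint $D\succeq0$. In the same way it has a unique solution $\Delta$, characterized by the existence of $T$ with
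\begin{equation}\label{mtfa}
AA'+\Delta\succeq0,\quad (AA'+\Delta)T=0,\quad T_iT_i'=I.
\end{equation}
Since $\Delta_iT_i=-A_iA'T$, this solution satisfies
\begin{equation}\label{square}
\Delta_i^2=A_iMA_i',\qquad M=A'TT'A.
\end{equation}
It gives the CMTFA solution whenever $\Delta\preceq\Psi$.

We call $A$ \emph{recoverable} if $D=\Psi$ is the CMTFA solution. As $\Psi\succ0$, \eqref{kkt} shows that this holds exactly when there is a \emph{certificate} $T$ with
\begin{equation}\label{cert}
A'T=0,\qquad T_iT_i'=I\quad(1\le i\le n).
\end{equation}
In particular, $\Psi$ plays no role. An equivalent condition is that there are matrices $V_i$ of a common size with
\begin{equation}\label{polygon}
V_i'V_i=A_i'A_i,\qquad V_1+\dots+V_n=0.
\end{equation}
Indeed, a certificate gives $V_i=T_i'A_i$. Conversely, after padding the $V_i$ with zero rows, $V_i'V_i=A_i'A_i$ implies $V_i=T_i'A_i$ for an isometry $T_i'$.

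The answer has the following form. The matrix $A$ is recoverable exactly when it is non-dominant. Otherwise a nonzero subspace $E\subseteq\R^k$, of dimension $m$, governs the solution. For full leaves,
\begin{align*}
\Sigma_t&=AA'+\diag\big(A_iWR_i^{-1}W'A_i'\big)_{i=1}^n,\\
\rank\Sigma_t&=(k-m)\cdot1+m\cdot(n-1),
\end{align*}
where the columns of $W$ are a basis of $E$ and the $R_i$ are symmetric $m\times m$ matrices specified in Theorem~\ref{solution}.

\section{Dominant Case}
This section describes the solution when it differs from the star. The statements also cover recovery, as the case $m=0$.

Call a feasible $D$ \emph{maximal} if no other feasible $\tilde D$ has $\tilde D\succeq D$. The CMTFA solution is maximal. So is a maximizer of any strictly increasing function of $D$, such as a positively weighted trace or the criterion $\log\det D$ of \cite{moharrer}.

\begin{thm}\label{ranks}
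Let $D$ be maximal. Put $E=A'\ker\Sigma_t$, $m=\dim E$ and $G=\{x:A_ix\in A_iE\text{ for all }i\}$. Then $m=0$ if and only if $D=\Psi$, and
\begin{equation}\label{rank}
\rank\Sigma_t=\sum_{i=1}^n\dim(A_iE)+k-\dim G-m.
\end{equation}
In particular, the following hold.
\begin{enumerate}
\item[(i)] For full leaves, $\rank\Sigma_t=k+m(n-2)$. If $n\ge3$, then for any sizes $d_i\ge k$ the CMTFA solution takes each value $m=0,\dots,k$ on a nonempty open set of pairs $(A,\Psi)$.
\item[(ii)] Let the leaves be scalar, let $n>k$, and let any $k$ rows of $A$ be independent. Then either $D=\Psi$ and the rank is $k$, or the rank is $n-m$ with $1\le m\le k$. If $n\ge2k$, each such $m$ occurs for some CMTFA solution.
\end{enumerate}
\end{thm}

\begin{thm}\label{solution}
Let the leaves be full. A block diagonal $D\succeq0$ is the CMTFA solution if and only if
\begin{equation}\label{formula}
D_i=\Psi_i-A_iWR_i^{-1}W'A_i',\qquad1\le i\le n,
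\end{equation}
for some $W\in\R^{k\times m}$ of rank $m\ge0$, symmetric $m\times m$ matrices $R_i$, and matrices $B_i\succeq I$ with $(B_i-I)D_i=0$, which satisfy the following conditions with $P_i=A_i'B_iA_i$.
\begin{enumerate}
\item[(a)] $R_i^2=W'P_iW$ for all $i$.
\item[(b)] $\sum_iP_iWR_i^{-1}=-W$.
\item[(c)] The $R_i$ have exactly $m$ negative eigenvalues in total.
\item[(d)] The matrix $\hat A$ with blocks $(I-\Theta_i)B_i^{1/2}A_i$ is recoverable, where $\Theta_i$ is the orthogonal projection onto $\ran(B_i^{1/2}A_iW)$.
\end{enumerate}
In that case $\ran W$ is the subspace $E$ of Theorem~\ref{ranks}.
\end{thm}

Here $B_i=I$ whenever $D_i$ is nonsingular. By Theorem~\ref{main} below, (d) says that $\hat A$ is non-dominant. The two proofs need two lemmas.

\begin{lem}\label{inertia}
Let $\Delta$ be symmetric with $q$ negative eigenvalues, and let $\Sigma_t=AA'+\Delta\succeq0$. Put $E=A'\ker\Sigma_t$ and $G=\{x:Ax\in\ran\Delta\}$. Let $H$ be the compression of $A'\Delta^\dagger A$ to $G$. Then
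\begin{enumerate}
\item[(i)] $\rank\Sigma_t=\rank\Delta+k-\dim G-\dim E$;
\item[(ii)] $E\subseteq G$, and $Hx=-x$ for $x\in E$;
\item[(iii)] $H$ has exactly $q$ eigenvalues in $(-\infty,-1]$.
\end{enumerate}
\end{lem}
\begin{proof}[\textbf{Proof of Lemma \ref{inertia}}]
A vector $x$ lies in $G$ exactly when $Ax\perp\ker\Delta$. Hence $G^\perp=A'\ker\Delta$.

(i) The map $A'$ sends $\ker\Sigma_t$ onto $E$ with kernel $\ker\Delta\cap\ker A'$. It sends $\ker\Delta$ onto $G^\perp$ with the same kernel. Thus $\dim\ker\Sigma_t-\dim E=\dim\ker\Delta-\dim G^\perp$, which is (i).

(ii) Let $x=A'u$ with $\Sigma_tu=0$. Then $Ax=-\Delta u$, so $x\in G$. For $g\in G$,
\begin{equation*}
g'A'\Delta^\dagger Ax=-g'A'\Delta^\dagger\Delta u=-g'A'u=-g'x.
\end{equation*}

(iii) The quadratic form
\begin{align*}
f(u,x)&=u'\Delta u+2x'A'u-\|x\|^2\\
&=u'\Sigma_tu-\|x-A'u\|^2
\end{align*}
on $\R^N\times\R^k$ has exactly $k$ negative squares. Write $u=u_1+u_0$ with $u_1\in\ran\Delta$ and $u_0\in\ker\Delta$, and put $v=u_1+\Delta^\dagger Ax$. Write $x=g+y$ with $g\in G$ and $y\in G^\perp$. Then
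\begin{equation*}
f=v'\Delta v+2y'z-x'(I+A'\Delta^\dagger A)x,
\end{equation*}
where $z=A'u_0$ ranges over $G^\perp$. Shifting $z$ by a linear function of $x$ absorbs every other term that contains $y$. So $f$ is congruent to the direct sum of $v'\Delta v$, $2y'z$, $-g'(I+H)g$ and a zero form. Counting negative squares gives $k=q+(k-\dim G)+p$, where $p$ is the number of positive eigenvalues of $I+H$. Hence $p=\dim G-q$.
\end{proof}

\begin{lem}\label{schur}
Let $\Delta$ be symmetric with at most $m$ negative eigenvalues. Let $U$ have $m$ columns and satisfy $U'\Delta U\prec0$. Then
\begin{equation*}
\Delta-\Delta U(U'\Delta U)^{-1}U'\Delta\succeq0.
\end{equation*}
\end{lem}
\begin{proof}[\textbf{Proof of Lemma \ref{schur}}]
The value of this form at $x$ is $y'\Delta y$, where $y=x-U(U'\Delta U)^{-1}U'\Delta x$ satisfies $U'\Delta y=0$. If the value were negative, $\Delta$ would be negative definite on the $(m+1)$-dimensional span of $y$ and $\ran U$.
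\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{ranks}}]
The projection of $\ker\Sigma_t$ to each block $\R^{d_i}$ is onto. Otherwise some $v\ne0$ supported on that block lies in $\ran\Sigma_t$. Then $D+\epsilon vv'$ is feasible for small $\epsilon>0$, contrary to maximality.

Every $u\in\ker\Sigma_t$ satisfies $\Delta_iu_i=-A_i(A'u)$. Letting $u$ vary gives
\begin{equation}\label{range}
\ran\Delta_i=A_iE.
\end{equation}
So $G$ is the subspace of Lemma~\ref{inertia}, and part (i) of that lemma is \eqref{rank}. If $E=0$, then $\Delta=0$ by \eqref{range}. If $\Delta=0$, then $\ker\Sigma_t=\ker A'$ and $E=0$.

For full leaves, $\dim(A_iE)=m$ and $G=E$. The rank is then $nm+k-2m$.

In case (ii), suppose $E\ne0$, and let $\ell$ rows of $A$ be orthogonal to $E$. They do not span $\R^k$, so $\ell<k$ and they are independent. Their orthogonal complement is $G$. Hence the rank is $(n-\ell)+\ell-m$.

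The statements on attainment are proved in Appendix A.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{solution}}]
For given $B_i$, replace $A_i$, $\Delta_i$, $T_i$ by $B_i^{1/2}A_i$, $B_i^{1/2}\Delta_iB_i^{1/2}$, $B_i^{-1/2}T_i$. This turns the conditions $\Sigma_t\succeq0$, $\Sigma_tT=0$, $T_iT_i'=B_i$ into \eqref{mtfa}. By \eqref{kkt}, it is enough to prove the following statement.

\smallskip
$(*)$ \emph{For full leaves, $\Delta$ is the MTFA solution if and only if $\Delta_i=A_iWR_i^{-1}W'A_i'$, where (a)--(d) hold with $B_i=I$.}
\smallskip

Assume \eqref{mtfa}. Multiply $T$ on the right by an orthogonal matrix so that $T=[U,\,U^0]$, where $A'U^0=0$ and $W=A'U$ has $m$ independent columns. Then
\begin{equation*}
\Delta U=-AW,\qquad\Delta U^0=0.
\end{equation*}
By \eqref{square}, $\ran\Delta_i=\ran(A_iW)$, which has dimension $m$. Hence $\Theta_iU_i^0=0$, and $T_iT_i'=I$ gives $U_iU_i'\Theta_i=\Theta_i$. Since $U_i$ has only $m$ columns, it follows that $U_iU_i'=\Theta_i$ and $U_i'U_i=I$.

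Put $R_i=U_i'\Delta_iU_i$. This matrix is invertible, and
\begin{equation}\label{ur}
\Delta_i=U_iR_iU_i',\qquad U_i=-A_iWR_i^{-1}.
\end{equation}
These identities give the formula for $\Delta_i$ and (a), and $A'U=W$ becomes (b). Since $U'\Delta U=-W'W\prec0$, the matrix $\Delta$ has at least $m$ negative eigenvalues. It has at most $m$ by Lemma~\ref{inertia}(iii), because here $G=\ran W$. This proves (c). Finally, $\hat A'U=0$ and $\hat A'U^0=A'U^0=0$. So $T$ is a certificate for $\hat A$, which proves (d).

Conversely, assume (a)--(d) and put $U_i=-A_iWR_i^{-1}$. By (a), $U_i'U_i=I$ and $U_iU_i'=\Theta_i$. Also \eqref{ur} holds, so $\Delta U=-AW$. By (b), $A'U=W$. Hence $\Sigma_tU=0$ and $U'\Delta U=-W'W$. Condition (c) and Lemma~\ref{schur} give
\begin{equation*}
\Sigma_t\succeq\Delta+AW(W'W)^{-1}W'A'\succeq0.
\end{equation*}
Let $\hat T$ be a certificate for $\hat A$, and put $U_i^0=(I-\Theta_i)\hat T_i$. Then $A'U^0=0$, $\Delta U^0=0$ and $U_i^0(U_i^0)'=I-\Theta_i$. So $T=[U,\,U^0]$ satisfies \eqref{mtfa}, and $(*)$ is proved.

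The equality $\ran W=E$ follows from \eqref{formula} and \eqref{range}.
\end{proof}

For a scalar star with $w=|\alpha_1|-\sum_{j>1}|\alpha_j|>0$, conditions (a)--(d) hold with $W=w$, $B_i=1$, $R_1=-|\alpha_1|w$ and $R_j=|\alpha_j|w$. The diagonal of $\Sigma_t$ is then $\alpha_1^2-|\alpha_1|w$ and $\alpha_j^2+|\alpha_j|w$ for $j>1$. This is the rank $n-1$ solution of \cite{hwm18}.

\section{Non-Dominant Case}
We now determine when the solution is the star itself.

\begin{thm}\label{main}
For all $k$, $n$ and $d_1,\dots,d_n$, the CMTFA solution is $\Sigma_t=AA'$ if and only if $A$ is non-dominant.
\end{thm}

The next theorem shows which orders of dominance have to be examined.

\begin{thm}\label{orders}
(i) If $n\le3$, then $A$ is recoverable if and only if
\begin{equation*}
\|A_ix\|\le\sum_{j\ne i}\|A_jx\|\quad\text{for all $i$ and all $x\in\R^k$}.
\end{equation*}

(ii) For every $k\ge2$ and $n\ge4$ there is an $A$ with $n$ full leaves that is not recoverable, although $AQ$ is recoverable for every $Q\in\R^{k\times(k-1)}$. There is also such an $A$ with $2k$ scalar leaves. These matrices are dominant of order $k$ and of no smaller order.
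\end{thm}

Part (i) leads to an exact threshold, proved in Appendix B.

\begin{thm}\label{random}
Let $n=3$ and let $A$ have independent standard Gaussian entries. Let $k\to\infty$ and $d_i/k\to\gamma_i$, where $\gamma_1\ge\gamma_2\ge\gamma_3>0$. Put
\begin{equation*}
\theta=\sqrt{\gamma_2}+\sqrt{\gamma_3}-\sqrt{\gamma_1}.
\end{equation*}
The probability that $A$ is recoverable tends to $1$ if $\theta>\sqrt3$, and to $0$ if $\theta<\sqrt3$.
\end{thm}

One direction of Theorem~\ref{main} is the following lemma. It builds a separating matrix of the kind considered in \cite[Lemma 3.2]{scpw}. We shall use the identities
\begin{equation}\label{polar}
|C|=C'S^\dagger C,\quad \tr|C|=\tr S,\quad\text{where }S=(CC')^{1/2},
\end{equation}
which follow from the singular value decomposition.

\begin{lem}\label{separate}
If $A$ is dominant, there is a block diagonal $\Delta$ with $\tr\Delta<0$ whose quadratic form is nonnegative on $\ker A'$. Consequently $A$ is not recoverable.
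\end{lem}
\begin{proof}[\textbf{Proof of Lemma \ref{separate}}]
With the data of \eqref{dom}, put $C_i^-=\Pi_iA_iW$, $C_i^+=(I-\Pi_i)A_iW$ and $S_i^\pm=(C_i^\pm(C_i^\pm)')^{1/2}$. Define
\begin{equation*}
\Delta_i=S_i^+-S_i^-,\qquad U_i=(S_i^+)^\dagger C_i^+-(S_i^-)^\dagger C_i^-.
\end{equation*}
The ranges of $S_i^+$ and $S_i^-$ are orthogonal, so $\Delta U=AW$. By \eqref{polar},
\begin{equation*}
U'\Delta U=\sum_i\big(|C_i^+|-|C_i^-|\big)\prec0,
\end{equation*}
and $\tr\Delta=\tr(U'\Delta U)<0$. The matrix $\Delta$ has at most $\sum_i\rank\Pi_i=q$ negative eigenvalues. Lemma~\ref{schur} gives
\begin{equation*}
\Delta-AW(U'\Delta U)^{-1}W'A'\succeq0,
\end{equation*}
so $\Delta$ is nonnegative on $\ker A'$. A certificate $T$ would now give $0\le\tr(T'\Delta T)=\tr\Delta<0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
By Lemma~\ref{separate}, it remains to show that a matrix $A$ which is not recoverable is dominant. Let $\Delta$, $T$ and $M$ be as in \eqref{mtfa} and \eqref{square}. Since $T$ is not a certificate, $M\ne0$.

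We use the notation of Lemma~\ref{inertia}. Let $F$ be the span of the eigenvectors of $H$ with eigenvalue at most $-1$. By that lemma,
\begin{equation*}
0\ne\ran M\subseteq E\subseteq F\subseteq G,\qquad\dim F=q.
\end{equation*}
The rank of $M$ may be less than $q$, so we enlarge it. For $\epsilon>0$ choose $W_\epsilon\in\R^{k\times q}$ with
\begin{equation*}
W_\epsilon W_\epsilon'=M+\epsilon\Pi_F,
\end{equation*}
where $\Pi_F$ is the orthogonal projection onto $F$. The columns of $W_\epsilon$ are a basis of $F$.

Write $\Delta_i=\Delta_i^+-\Delta_i^-$ for the decomposition into positive and negative parts, and let $\Pi_i$ project onto $\ran\Delta_i^-$. The ranks of the $\Pi_i$ add up to $q$. Put $A_i^-=\Pi_iA_i$, $A_i^+=(I-\Pi_i)A_i$ and
\begin{equation*}
S_i^\pm(\epsilon)=\big(A_i^\pm W_\epsilon W_\epsilon'(A_i^\pm)'\big)^{1/2}.
\end{equation*}
By \eqref{square}, $A_i^\pm M(A_i^\pm)'=(\Delta_i^\pm)^2$. Hence $S_i^\pm(\epsilon)\to\Delta_i^\pm$ as $\epsilon\to0$. Since $F\subseteq G$, we have $A_i^\pm F\subseteq\ran\Delta_i^\pm$. So $S_i^\pm(\epsilon)$ has the same range as $\Delta_i^\pm$ for every $\epsilon$, and the pseudoinverses converge too. It follows that
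\begin{equation*}
H_\epsilon=\sum_i\Big((A_i^+)'S_i^+(\epsilon)^\dagger A_i^+-(A_i^-)'S_i^-(\epsilon)^\dagger A_i^-\Big)
\end{equation*}
tends to $A'\Delta^\dagger A$. The limit is negative definite on $F$, and therefore so is $H_\epsilon$ for small $\epsilon$. For such $\epsilon$, \eqref{polar} gives
\begin{equation*}
\sum_i\big(|A_i^+W_\epsilon|-|A_i^-W_\epsilon|\big)=W_\epsilon'H_\epsilon W_\epsilon\prec0.
\end{equation*}
This is \eqref{dom}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{orders}}]
(i) Necessity follows from \eqref{polygon} and the triangle inequality. For sufficiency with $n=2$, the hypothesis gives $A_1'A_1=A_2'A_2$, and we take $V_1=-V_2=A_1$.

Let $n=3$ and put $p_i=\|A_ix\|^2$. The three triangle inequalities give $|p_3-p_1-p_2|\le2\sqrt{p_1p_2}$. Hence the form
\begin{equation*}
f(s,t,x)=s^2p_1+t^2p_2+st\,(p_3-p_1-p_2)
\end{equation*}
is nonnegative. Calder\'on's theorem \cite{calderon} states that a nonnegative real form which is quadratic in $(s,t)\in\R^2$ and quadratic in $x\in\R^k$ is a sum of squares of bilinear forms. Thus $f=\|sV_1x+tV_2x\|^2$ for some matrices $V_1,V_2$. Put $V_3=-V_1-V_2$. Evaluating at $(s,t)=(1,0),(0,1),(1,1)$ gives $\|V_ix\|^2=p_i$ for $i=1,2,3$. This is \eqref{polygon}.

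(ii) Let $\mathbf 1\in\R^k$ be the vector of ones. We define symmetric $k\times k$ matrices $R_i$, and matrices $U_i$ with $U_iU_i'=I$.
\begin{itemize}
\item For full leaves, take all $U_i=I$. Take $R_2=I$, $R_3=\diag(1,\dots,k)$, $R_4=I+\mathbf 1\mathbf 1'$, $R_j=I$ for $j>4$, and $R_1=-\sum_{j>1}R_j$.
\item For scalar leaves, let $u_1,\dots,u_k$ be the standard basis, and let $u_{k+1},\dots,u_{2k}$ be an orthonormal basis containing $\mathbf 1/\sqrt k$. Take $U_i=u_i'$, with $R_i=-u_iu_i'$ for $i\le k$ and $R_i=u_iu_i'$ for $i>k$.
\end{itemize}
Put $\bar A_i=U_iR_i$. In both cases $\bar A$ has rank $k$, $U_i'\bar A_i=R_i$ and $\sum_iR_i=0$. Hence $\bar A'U=0$. In both cases the span of the $R_i$ contains $I$, $\diag(1,\dots,k)$ and $\mathbf 1\mathbf 1'$.

Let $A(t)$ be obtained from $\bar A$ by multiplying by $t$ the blocks with $R_i\preceq0$. These blocks have $k$ rows in total. For $t>1$, inequality \eqref{dom} holds with $W=I$, with $\Pi_i=I$ on these blocks and $\Pi_i=0$ elsewhere. So $A(t)$ is dominant of order $k$.

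We claim that, for $t>1$ close enough to $1$, every $A(t)Q$ is recoverable. It suffices to consider $Q$ with $k-1$ orthonormal columns. Suppose that $A(t_\nu)Q_\nu$ is not recoverable along a sequence $t_\nu\to1$. Theorem~\ref{main} and Lemma~\ref{separate} give separating matrices $\Delta^{(\nu)}$, which we scale to norm $1$. Pass to a subsequence with $Q_\nu\to Q$ and $\Delta^{(\nu)}\to\Delta$. Since $\bar AQ$ has rank $k-1$, the kernels of $(A(t_\nu)Q_\nu)'$ converge to $\mathcal K=\ker(\bar AQ)'$. So $\Delta\ne0$ is block diagonal, is nonnegative on $\mathcal K$, and has $\tr\Delta\le0$.

The columns of $U$ lie in $\mathcal K$, and $\tr(U'\Delta U)=\tr\Delta\le0$. Thus each column $u$ has $u'\Delta u=0$, which forces $\Delta u\perp\mathcal K$. Hence $\Delta U=\bar AK$ for a $k\times k$ matrix $K$ with $\ran K\subseteq\ran Q$. In particular $K$ is singular.

Now $R_iK=U_i'\Delta_iU_i$ is symmetric for every $i$. Therefore $K$ is symmetric and commutes with $\diag(1,\dots,k)$ and with $\mathbf 1\mathbf 1'$. It is thus a multiple of $I$, and being singular it is $0$. Then $\Delta_i=\Delta_iU_iU_i'=0$ for all $i$, a contradiction. This proves the claim.

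Finally, if $A(t)$ were dominant of order $q<k$, then $A(t)Q$ would be dominant for any $Q$ with $\ran W\subseteq\ran Q$. The claim excludes this.
\end{proof}

We close with two comparisons. In our notation, the coherence condition of \cite{scpw} reads
\begin{equation}\label{coherence}
\|A_ix\|^2<\sum_{j\ne i}\|A_jx\|^2\quad\text{for all $i$ and all $x\ne0$}.
\end{equation}
For three Gaussian leaves of equal size $d\sim\gamma k$, Theorem~\ref{random} puts the recovery threshold at $\gamma=3$. By contrast, \eqref{coherence} fails with probability tending to $1$ for all $\gamma<6+4\sqrt2\approx11.66$, as shown in Appendix B.

Next, \eqref{polygon} holds exactly when the laws $\mathcal N(0,A_i'A_i)$ have a coupling with zero sum, that is, when they are jointly mixable. For one direction take $V_i'\xi$ with $\xi$ standard Gaussian. For the other, factor the covariance matrix of the coupling. Theorem~\ref{main} therefore extends the known criterion for univariate normal laws \cite[Section 2.2]{wang} to every dimension. Wang \cite[Open Problem 6]{wang} asks, for identical marginals, whether mixability can be decided from projections. Theorem~\ref{orders} answers the analogous question for Gaussian marginals that need not be identical: yes for $n\le3$, and no for $n\ge4$.

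\section{Conclusion}
CMTFA recovers a vector-valued star exactly when the loadings are non-dominant in the sense of \eqref{dom}. For full leaves, the alternative between rank $1$ and rank $n-1$ becomes the list $k+m(n-2)$, $0\le m\le k$. Dominance of order one decides recovery for three leaves, while order $k$ can be needed for four. For $k\ge2$, Theorem~\ref{solution} describes the solution by matrix equations, and we do not claim a closed form. We have not determined the threshold for four or more random leaves.

\appendices
\section{Attainment of the Ranks}
Let $\Delta(A)$ be the MTFA solution. By \eqref{square}, $\|\Delta(A)\|\le\sqrt N\|A\|^2$. The conditions \eqref{mtfa} are closed, $T$ may be taken square, and the solution is unique. So $\Delta(A)$ is continuous. Also $\Delta(tA)=t^2\Delta(A)$. After scaling $A$ down we have $\Delta(A)\prec\Psi$, an open condition under which MTFA and CMTFA agree. The following two lemmas therefore complete the proof of Theorem~\ref{ranks}.

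\begin{lem}\label{open}
Let $n\ge3$, $d_i\ge k$ and $0\le m\le k$. On a nonempty open set of matrices $A$ with full leaves, statement $(*)$ holds with $\rank W=m$.
\end{lem}
\begin{proof}[\textbf{Proof of Lemma \ref{open}}]
Put $P_i=A_i'A_i$. Then
\begin{equation*}
\hat A_i'\hat A_i=P_i-P_iW(W'P_iW)^{-1}W'P_i.
\end{equation*}
By \eqref{polygon}, conditions (a)--(d) involve $A$ only through the tuple $P=(P_i)$. The subspace $E=\ran W$ is determined by $\ran\Delta_i=A_iE$. It is thus a semialgebraic function of the positive definite tuple $P$. It suffices to show that $\mathcal X_m=\{P:\dim E=m\}$ has nonempty interior.

\textbf{Case 1: $m=0$.} By \eqref{polygon}, $P\in\mathcal X_0$ if the $P_i$ are the diagonal blocks of a positive semidefinite matrix with range in $\mathcal Z=\{(y_1,\dots,y_n)\in(\R^k)^n:\sum_iy_i=0\}$. Consider the linear map that takes a symmetric matrix with range in $\mathcal Z$ to its diagonal blocks. For symmetric $S$, it sends $(e_i-e_j)(e_i-e_j)'\otimes S$ to the tuple with $S$ in places $i$ and $j$. For $n\ge3$ these tuples span, so the map is onto and hence open. The matrices that are positive definite on $\mathcal Z$ give the required open set.

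\textbf{Case 2: $m=k$.} For $P=(n^2I,I,\dots,I)$, conditions (a)--(d) hold with $W=I$, $R_1=-nI$ and $R_j=I$. By continuity, $\rank\Delta_1\ge k$ nearby, so $m=k$ nearby.

\textbf{Case 3: $0<m<k$.} Split $\R^k=\R^m\oplus\R^{k-m}$. As coordinates for $P_i$ use its leading block $P_i^{11}$, its block $P_i^{21}$, and the Schur complement $S_i$ of $P_i^{11}$. Choose $(P_i^{11})$ in the open set of Case 2 for latent dimension $m$, and let $W_0$, $R_i$ be the corresponding data. Choose $(S_i)$ in the open set of Case 1 for latent dimension $k-m$. Let $(P_i^{21})$ be any solution of the $m(k-m)$ linear equations
\begin{equation*}
\sum_iP_i^{21}W_0R_i^{-1}=0.
\end{equation*}
Then $W=[W_0',\,0]'$ and the $R_i$ satisfy (a)--(c). They also satisfy (d), because $\hat A_i'\hat A_i=\diag(0,S_i)$.

So the fibre of $P\mapsto E$ over $\R^m\oplus0$ has codimension at most $m(k-m)$. By orthogonal invariance the same holds over every point of the Grassmannian of $m$-planes, which has dimension $m(k-m)$. By the fibre dimension formula for semialgebraic maps \cite[Chapter 4]{vdd}, $\mathcal X_m$ has full dimension. Hence it has nonempty interior.
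\end{proof}

\begin{lem}\label{attain}
Let $n\ge2k$ and $1\le m\le k$. There is an $A$ with $n$ scalar leaves, any $k$ rows of which are independent, such that $\Delta(A)\ne0$ and $AA'+\Delta(A)$ has rank $n-m$.
\end{lem}
\begin{proof}[\textbf{Proof of Lemma \ref{attain}}]
Choose $U\in\R^{n\times m}$ with unit rows, any $m$ of which are independent. Let $\Delta$ be diagonal, with $m$ entries $-c$ and all other entries $1$. For large $c$ we have $U'\Delta U\prec0$. Put
\begin{equation*}
A=\big[\Delta U(-U'\Delta U)^{-1/2},\ C\big],
\end{equation*}
where $C\in\R^{n\times(k-m)}$ and $U'C=0$. Then
\begin{equation*}
AA'+\Delta=\big(\Delta-\Delta U(U'\Delta U)^{-1}U'\Delta\big)+CC'.
\end{equation*}
The first summand is positive semidefinite by Lemma~\ref{schur}. Its rank is at least $n-m$, since $\Delta$ is invertible. Both summands annihilate $U$. So the sum has rank $n-m$, and \eqref{mtfa} holds with $T=U$.

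Fix any $k$ rows. On them, the first $m$ columns of $A$ have rank $m$. The entries of $C$ on them can be prescribed freely, because the other $n-k\ge m$ rows of $U$ have rank $m$. Hence a generic $C$ with $U'C=0$ makes all $k\times k$ minors of $A$ nonzero.
\end{proof}

\section{Three Random Leaves}
Here $A$ is Gaussian with three blocks, and $d_i/k\to\gamma_i>0$. We use two published results.

The first is Gordon's inequality \cite{gordon}. Let $X_{ab}$ and $Y_{ab}$ be centered Gaussian processes. Suppose that
\begin{equation*}
\mathbb E(X_{ab}-X_{\tilde a\tilde b})^2\le\mathbb E(Y_{ab}-Y_{\tilde a\tilde b})^2
\end{equation*}
for all indices, with equality when $a=\tilde a$. Then
\begin{equation*}
\mathbb E\min_a\max_bX_{ab}\ge\mathbb E\min_a\max_bY_{ab}.
\end{equation*}
This holds for finite index sets, and by approximation for continuous processes on compact sets.

The second is the Marchenko--Pastur equation in the form of \cite{silverstein}. For real $c_i$, the empirical spectral distribution of $k^{-1}\sum_ic_iA_i'A_i$ converges almost surely to a deterministic probability measure $\mu$. For $\operatorname{Im}z>0$, the transform $s(z)=\int(\lambda-z)^{-1}d\mu(\lambda)$ satisfies
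\begin{equation}\label{mp}
1+zs=\varphi(s):=\sum_{i=1}^3\frac{\gamma_ic_is}{1+c_is}.
\end{equation}

\begin{lem}\label{negative}
Let $c_1<0<c_2,c_3$, and suppose that the supremum of $\varphi$ on $(0,1/|c_1|)$ is less than $1$. Then $\sum_ic_iA_i'A_i$ has a negative eigenvalue with probability tending to $1$.
\end{lem}
\begin{proof}[\textbf{Proof of Lemma \ref{negative}}]
Suppose that $\mu$ is supported in $[0,\infty)$. Then $s(z)$ is positive and continuous for real $z<0$, and tends to $0$ as $z\to-\infty$. Equation \eqref{mp} extends to these $z$ by continuity. Its left side is finite, so $s(z)$ never equals the pole $1/|c_1|$. Hence $0<s(z)<1/|c_1|$ for all $z<0$. Letting $z\uparrow0$ gives $\varphi(s(z))\to1$, contrary to the hypothesis. So $\mu$ gives positive mass to $(-\infty,0)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{random}}]
First let $\theta>\sqrt3$. Let $x$ and the blocks $y_1,y_2,y_3$ of $y$ range over unit vectors. For each $i$ put
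\begin{align*}
\Phi_i&=\min_x\Big(\sum_{j\ne i}\|A_jx\|-\|A_ix\|\Big)\\
&=\min_{x,\,y_i}\ \max_{(y_j)_{j\ne i}}y'Ax.
\end{align*}
Compare $X=y'Ax$ with $Y=g'y+\sqrt3\,h'x$, where $g\in\R^N$ and $h\in\R^k$ are independent standard Gaussian vectors. The mean squared increment of $Y$ minus that of $X$ is
\begin{equation*}
2(3-y'\tilde y)(1-x'\tilde x).
\end{equation*}
This is nonnegative, and it vanishes when $x=\tilde x$. Gordon's inequality gives
\begin{align*}
\mathbb E\Phi_i&\ge\sum_{j\ne i}\mathbb E\|g_j\|-\mathbb E\|g_i\|-\sqrt3\,\mathbb E\|h\|\\
&\ge\big(\theta-\sqrt3-o(1)\big)\sqrt k.
\end{align*}
Each $\Phi_i$ is $\sqrt3$-Lipschitz in the Frobenius norm of $A$. By Gaussian concentration, all three are positive with probability tending to $1$. Theorem~\ref{orders}(i) then gives recovery.

Now let $\theta<\sqrt3$. We show that \eqref{one} holds for $i=1$ with probability tending to $1$. We may assume that
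\begin{equation*}
0<\theta\le\min(\sqrt{\gamma_2},\sqrt{\gamma_3}).
\end{equation*}
For positive $\theta$ the upper bound follows from the ordering of the $\gamma_i$. If $\theta\le0$, append Gaussian rows to $A_3$ until $\theta$ is positive and small. This only makes \eqref{one} harder to satisfy, and the ordering is not used again.

Put $\tau=\theta/3$ and
\begin{equation*}
c_1=-\frac{\tau}{\sqrt{\gamma_1}+\tau},\qquad c_j=\frac{\tau}{\sqrt{\gamma_j}-\tau}\quad(j=2,3).
\end{equation*}
Then $1/c_2+1/c_3=1/|c_1|>1$. The function $\varphi$ is concave on $(0,1/|c_1|)$. Its derivative at $s=1$ is $\tau(\theta-3\tau)=0$, and $\varphi(1)=\tau\theta=\theta^2/3<1$. By Lemma~\ref{negative}, with probability tending to $1$ some $x$ has $\sum_ic_i\|A_ix\|^2<0$. The Cauchy--Schwarz inequality gives
\begin{align*}
\big(\|A_2x\|+\|A_3x\|\big)^2&\le\frac{c_2\|A_2x\|^2+c_3\|A_3x\|^2}{|c_1|}\\
&<\|A_1x\|^2.
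\end{align*}
So $A$ is dominant and is not recoverable.
\end{proof}

For the comparison with \eqref{coherence}, take $\gamma_i=\gamma$ and $(c_1,c_2,c_3)=(-1,1,1)$. Then
\begin{equation*}
\varphi(s)=\gamma\Big(3-\frac2{1+s}-\frac1{1-s}\Big),
\end{equation*}
whose maximum on $(0,1)$ is $\gamma(3/2-\sqrt2)$. This is less than $1$ when $\gamma<6+4\sqrt2$, and Lemma~\ref{negative} then shows that \eqref{coherence} fails with probability tending to $1$.

\end{document}
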